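\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Euclidean Robust Learnability Transfers Between Radii,\\ but Only from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary hypothesis class that is learnable without an adversary is robustly learnable at every perturbation radius. We show that for Euclidean perturbations there is no other implication between radii. \emph{Every} set of positive numbers is the set of radii at which some class on $\R^4$ is robustly learnable, and the optimal sample complexity can be an arbitrary function of the radius. More generally, in every dimension $n\ge4$ we determine exactly which sets of $\ell_p$ balls can be the ones against which a class is learnable. Learnability passes from a positive radius to larger radii only for $\ell_1$ and $\ell_\infty$. For $\ell_\infty$, the worst-case cost of a small increase in the radius is a factor $\Theta(n)$ in sample complexity.
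\end{abstract}

\section{Introduction}

In adversarially robust learning, we observe i.i.d.\ examples from a distribution $\D$ over $\R^n\times\{\pm1\}$ and must classify test points after an adversary has moved them. If the adversary may add any vector from a set $K$, the robust risk of a predictor $f$ is
\[
\Risk_K(f;\D)=\Pr_{(x,y)\sim\D}\big[\exists z\in x+K:\ f(z)\ne y\big].
\]
Usually $K$ is an $\ell_p$ ball. The norm and the radius are modeling choices, so one would like to know how far a guarantee for one choice carries over to another.

\citet{MHS19} proved a very strong statement of this kind. If a class $\Hc$ is learnable at radius zero, meaning that its VC dimension is finite, then an improper rule learns it against every adversary. Their sample complexity bound was exponential in the VC dimension. \citet{Montasser26} and \citet{HS26} recently showed that passing from radius zero to any other radius costs only a constant factor. \citet[Section~5]{MHS19} also observed that a strong adversary can make an unlearnable class learnable, because it leaves fewer robust hypotheses to compete with.

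These results suggest that strengthening the adversary never makes distribution-free improper learning much harder. Is that true? In particular, can the hypothesis ``learnable at radius zero'' be weakened to ``learnable at some smaller radius'', or at least to ``learnable at every other positive radius''?

We show that it cannot, and we find all the implications that do hold among $\ell_p$ adversaries in dimension at least four. All our lower bounds apply to improper and randomized learners that know the class and the adversary.
\begin{itemize}
\item For $1<p<\infty$, increasing the radius can destroy learnability, already in $\R^3$ (Theorem~\ref{thm:three}).
\item In $\R^4$, the optimal sample complexity can be \emph{any} function of $p\in(1,\infty)$ and of the radius $\gamma>0$, up to a universal constant factor (Theorem~\ref{thm:profile}). For example, a class can be learnable at every positive Euclidean radius except $1$, or exactly at the positive rational radii.
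\item For $\ell_1$ and $\ell_\infty$, learnability does pass to larger radii (Theorem~\ref{thm:upper}). For $\ell_\infty$ in $\R^n$, multiplying a positive radius by any number in $(1,2]$ costs a factor $\Theta(n)$ in the worst case (Theorem~\ref{thm:cube}), although starting from radius zero costs $O(1)$.
\item For $n\ge4$, this monotonicity and the theorem of \citet{MHS19} are the only constraints on the set of $\ell_p$ balls against which a class is learnable (Corollary~\ref{cor:all}).
\end{itemize}

\citet{MHS22} characterized robust learnability of a fixed class against a fixed adversary through a global one-inclusion graph. Our question is how the answer changes with the adversary. The examples we know in which a larger radius hurts restrict either the learner or the distribution. Theorem~1 of \citet{MHS19} concerns proper learners, and the separation of \citet{Schmidt18} concerns a family of Gaussian mixtures. We know of no earlier binary class that is distribution-free learnable at one radius and not learnable by any rule at a larger one. Work on \emph{tolerance} \citep{APU23,BHKYC23} also involves two radii, but it evaluates the learner at a smaller radius than its competitor. Here, as in \citet{MHS19}, both are evaluated at the same radius.

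The proofs use several earlier ideas. Touching balls appear in Proposition~9 of \citet{MHS19}. \citet{AHM22} treat a hypothesis as a partial concept \citep{AHHM21} that is undefined where it is not robust. Our hard instances have no two-dimensional shattered configuration and are nevertheless unpredictable, as in the separation of Natarajan dimension from multiclass learnability by \citet{BCDMY22}. We obtain this property from the parity constraint of \citet{CHSH69} and \citet{PR94}. The arrangement of balls in $\R^4$ is Lenz's configuration of two orthogonal circles \citep[see][]{Erdos60}.

\section{Problem Setup}

Write $B_{p,\gamma}=\{z\in\R^n:\norm z_p\le\gamma\}$ for $1\le p\le\infty$ and $\gamma\ge0$. A predictor \emph{fits} an example $(x,y)$ against $K$ if it equals $y$ throughout $x+K$. A distribution $\D$ is \emph{realizable} against $K$ if $\Risk_K(h;\D)=0$ for some $h\in\Hc$.

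\begin{definition}[Robust sample complexity]
Let $m_\eps(\Hc,K)$ be the least $m\ge0$ for which some learning rule, given $m$ i.i.d.\ examples from any distribution that is realizable against $K$, has expected robust risk at most $\eps$. It is $\infty$ if there is no such $m$. The rule may be improper and randomized. We say that $\Hc$ is \emph{learnable against $K$} if $m_\eps(\Hc,K)<\infty$ for all $\eps>0$.\footnote{We adopt the usual measurability conventions, as in \citet{MHS19}. Every hypothesis we construct is Borel.}
\end{definition}

This is equivalent to realizable robust PAC learnability as defined by \citet{MHS19}. Indeed, a pointwise majority over the learner's coins removes randomness and at most doubles the robust risk, and Markov's inequality gives a guarantee with high probability. By their Theorem~8, it is also equivalent to agnostic robust PAC learnability.

We use two known upper bounds.

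\begin{fact}[\citealp{Montasser26,HS26}]\label{fact:vc}
There is a universal constant $C_0$ such that, against any adversary, a class of VC dimension $d$ can be learned from $m$ realizable examples with expected robust risk at most $C_0d/(m+1)$.
\end{fact}

A \emph{partial concept} on a set $W$ assigns labels $\pm1$ to some of its elements. A family of partial concepts shatters a subset if every $\pm1$ labeling of that subset is assigned by some member. Its VC dimension is the largest size of a shattered subset.

\begin{fact}[\citealp{HLW94,AHHM21}]\label{fact:partial}
A family of partial concepts of VC dimension at most $d$ on a finite set has a learner with expected error at most $d/(m+1)$ on every distribution supported on the labeled points of one member.
\end{fact}

All our hypotheses have the following form. Given finitely many disjoint compact sets, each with a sign, the hypothesis that \emph{displays} them equals the given sign on each set. Elsewhere it equals the \emph{background}, which is $+1$ on $\mathbb Q^n$ and $-1$ off $\mathbb Q^n$. If $K$ is a ball of positive radius, then
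\begin{equation}\label{eq:display}
\text{this hypothesis fits $(x,y)$}\iff\text{$x+K$ lies in one displayed set, whose sign is $y$.}
\end{equation}
To see this, note that if $x+K$ leaves the union of the displayed sets, it contains a nonempty open set on which the background takes both values. If it stays in the union, it lies in one of the sets because it is connected.

We place displayed sets in pairwise disjoint cubes, called \emph{cells}. Within a cell, coordinates are measured from its center.

\section{Sometimes a Larger Radius Destroys Learnability}\label{sec:three}

We begin with two given radii.

\begin{theorem}\label{thm:three}
Let $n\ge3$, $1<p<\infty$ and $0<\rho<\gamma$. There is a class $\Hc$ on $\R^n$ with
\[
m_\eps(\Hc,B_{p,\rho})\le1+1/\eps\quad\text{for all }\eps>0,
\qquad\text{and}\qquad m_{1/8}(\Hc,B_{p,\gamma})=\infty .
\]
The same holds if the adversaries use open balls.
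\end{theorem}

In the construction, each large ball overlaps a great many balls of the opposite sign, and fitting it requires the right label on every overlap. A smaller ball inside it reaches at most one overlap. We will make the label of a single overlap easy to learn, while the sign of a whole ball stays unpredictable. The first lemma is the usual argument that turns unpredictability into a lower bound.

\begin{lemma}\label{lem:flip}
Let $\tau_1,\dots,\tau_N$ be permutations of a nonempty finite set $\mathcal C$, where $N\ge2$. Suppose that each $c\in\mathcal C$ has examples $e_1(c),\dots,e_N(c)$ that are all fitted against $L$ by one hypothesis in $\Hc$. Suppose also that, for every $c$ and $i$, we have $e_j(\tau_ic)=e_j(c)$ for $j\ne i$, and no predictor fits both $e_i(c)$ and $e_i(\tau_ic)$. Then $m_\eps(\Hc,L)\ge N/(32\eps)$ for $\eps\le1/8$.
\end{lemma}

\begin{proof}
Draw $c$ uniformly. Generate an example $e_i(c)$ by choosing each $i\ge2$ with probability $8\eps/(N-1)$, and $i=1$ otherwise. This distribution is realizable. If $m\le(N-1)/(16\eps)$, each index $i\ge2$ is absent from the sample with probability at least $1/2$.

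Fix the learner's coins and a sequence of indices that omits $i$. The learner returns the same predictor for $c$ and $\tau_ic$, so it fails to fit $e_i(c)$ for at least half of all $c$. Its expected risk, averaged over $c$, is therefore at least $8\eps\cdot\frac12\cdot\frac12>\eps$. Finally, $N-1\ge N/2$.
\end{proof}

The geometry enters only through the following notion.

\begin{definition}[Grid]
Let $K$ and $L$ be balls of positive radius. An \emph{$(N,\kappa)$-grid for $(K,L)$} consists of $2^{N-1}$ positive and $2^{N-1}$ negative translates of $L$, with two properties.
\begin{enumerate}
\item The intersections $P\cap Q$ of a positive ball $P$ with a negative ball $Q$, called \emph{lenses}, are nonempty and pairwise disjoint.
\item Every translate of $K$ contained in one of the balls meets at most $\kappa$ lenses.
\end{enumerate}
\end{definition}

By the first property, a ball meets only its own lenses: a point of $P\cap(P'\cap Q)$ lies in both $P\cap Q$ and $P'\cap Q$, which forces $P'=P$.

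\begin{lemma}\label{lem:grid}
Let $N\ge2$ and $d\ge1$, and place a copy of an $(N,\kappa)$-grid for $(K,L)$ in each of $dN$ cells. There is a finite class $\Hc$, each member of which displays one ball of the grid in each cell, such that:
\begin{enumerate}
\item[(a)] $m_\eps(\Hc,L)\ge dN/(32\eps)$ for $\eps\le1/8$;
\item[(b)] against $K$, some rule learns $\Hc$ from $m$ examples with expected robust risk at most $\kappa d/(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a matrix $c\in\F_2^{N\times N}$ a \emph{table} if
\begin{equation}\label{eq:table}
c_{ij}+c_{ji}=c_{ii}\,c_{jj}\qquad\text{for all }i\ne j .
\end{equation}
The zero matrix is a table. Index the balls of each sign by $\F_2^{N-1}$. A table selects one ball in each of $N$ cells. In cell $i$, the sign of the ball is $(-1)^{c_{ii}}$, and its index is given by the other $N-1$ entries of row $i$. Thus the selected ball and row $i$ determine each other. Split the $dN$ cells into $d$ groups of $N$. A hypothesis in $\Hc$ chooses one table for each group and displays the selected balls.

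(a) Given a table and an index $i$, add $1$ to $c_{ii}$, and add $c_{jj}$ to $c_{ij}$ for every $j\ne i$. This preserves \eqref{eq:table} and is an involution. It changes only row $i$, and it reverses the sign of the ball in cell $i$. The old and new balls intersect, so no predictor fits both of their labeled centers. Apply Lemma~\ref{lem:flip} to the labeled centers of the $dN$ displayed balls.

(b) Each hypothesis defines a partial concept on the finite set of all lenses. It labels a lens $P\cap Q$ by $+1$ if it displays $P$, and by $-1$ if it displays $Q$. Otherwise it leaves the lens unlabeled.

We claim that no two lenses in the same group are shattered. Two lenses in one cell cannot receive opposite labels. So consider lenses in distinct cells $i$ and $j$. Let $a^0,a^1$ be the rows that select the positive and negative balls of the first lens, and let $b^0,b^1$ be those of the second. Then $a^s_i=s$ and $b^t_j=t$. If all four labelings occurred, \eqref{eq:table} would give
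\[
a^s_j+b^t_i=st\qquad\text{for all }s,t\in\F_2 .
\]
Adding these four equations gives $0=1$. This proves the claim, so the partial concepts have VC dimension at most $d$. Adding a dummy point that every concept labels $+1$ does not change this.

Now let $(x,y)$ be drawn from a distribution that is realizable against $K$ by $h\in\Hc$. By \eqref{eq:display}, the set $x+K$ lies in a displayed ball. It therefore meets at most $\kappa$ lenses, and the partial concept of $h$ labels all of them $y$. Choose $j\in\{1,\dots,\kappa\}$ uniformly. Replace $(x,y)$ by the $j$th of these lenses with label $y$, or by the dummy point with label $+1$ if there are fewer than $j$. Fact~\ref{fact:partial} gives a labeling of the lenses with expected error at most $d/(m+1)$ on the resulting distribution.

Predict with these labels on the lenses, with $+1$ on the rest of the positive balls, and with $-1$ elsewhere. This predictor fits $(x,y)$ unless it mislabels a lens that meets $x+K$. The probability of that event is at most $\kappa$ times the error of the labeling.
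\end{proof}

It remains to find grids. We use the uniform convexity of $\ell_p$ \citep{Hanner56}: for $1<p<\infty$ and $0<\lambda<1$, there is $c>0$ such that
\begin{equation}\label{eq:convex}
\norm{(1-\lambda)u+\lambda v}_p\le1-c\,\norm{u-v}_p^{\max(p,2)}
\qquad\text{whenever }\norm u_p,\norm v_p\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix $N\ge2$ and put $\lambda=\rho/\gamma$. We construct an $(N,1)$-grid, up to scaling. Asymptotic notation refers to $\eta\to0$ with $N,p,\lambda$ fixed. For $\alpha,\beta\in\{1,\dots,2^{N-1}\}$, take the positive and negative centers
\[
a_\alpha=\big(\eta\alpha,\ 0,\ (\eta\alpha)^p/p\big),\qquad
b_\beta=\big(0,\ \eta\beta,\ 1-(\eta\beta)^p/p\big),
\]
padded with zeros if $n>3$. With $t=(\eta\alpha)^p+(\eta\beta)^p$, we have
\[
\norm{a_\alpha-b_\beta}_p^p=t+(1-t/p)^p=1+O(\eta^{2p}).
\]
We can thus choose a common radius $r=\frac12+O(\eta^{2p})$ such that $2r$ strictly exceeds all these distances. Every lens then has nonempty interior.

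Let $z$ lie in the lens of $a_\alpha$ and $b_\beta$. The vectors $z-a_\alpha$ and $b_\beta-z$ have norm at most $r$, and their sum has norm $2r-O(\eta^{2p})$. So each has norm $r-O(\eta^{2p})$. Since $2p>\max(p,2)$, inequality \eqref{eq:convex} for midpoints shows that they differ by $o(\eta)$. Hence the first two coordinates of $z$ are $(\eta\alpha/2,\eta\beta/2)+o(\eta)$. For small $\eta$, distinct lenses are therefore at distance at least $\eta/4$.

Next, suppose that $z$ also lies in a ball of radius $\lambda r$, with center $x$, that is contained in the ball around $a_\alpha$. Then $\norm{x-a_\alpha}_p\le(1-\lambda)r$, so the vectors
\[
u=\frac{x-a_\alpha}{(1-\lambda)r},\qquad v=\frac{z-x}{\lambda r}
\]
have norm at most $1$. The combination $(1-\lambda)u+\lambda v=(z-a_\alpha)/r$ has norm $1-O(\eta^{2p})$, so $\norm{u-v}_p=o(\eta)$ by \eqref{eq:convex}. Thus $z$ is within $o(\eta)$ of $a_\alpha+ru$, uniformly in $x$, and this point does not depend on $z$. For small $\eta$, the small ball consequently meets at most one lens. The same argument applies inside negative balls. Scaling by $\gamma/r$ gives an $(N,1)$-grid for $(B_{p,\rho},B_{p,\gamma})$.

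Let $\Hc$ be the union over $N$ of the classes from Lemma~\ref{lem:grid} with $d=1$, using separate cells for each $N$. Part~(a) gives $m_{1/8}(\Hc,B_{p,\gamma})=\infty$. At radius $\rho$, one example reveals $N$, and by part~(b) a further $\lceil1/\eps\rceil-1$ examples suffice.

The lower bound also holds for open balls, since the open balls of opposite signs intersect. The upper bound does too, since a displayed ball that contains an open ball contains its closure.
\end{proof}

\section{The Sample Complexity Can Be Any Function of the Radius}\label{sec:profile}

We now control all norms and all positive radii with a single class. The function $M$ in the next theorem need not be monotone, or even measurable, in the range $1<p<\infty$.

\begin{theorem}\label{thm:profile}
There is a universal constant $C$ with the following property. Let $n\ge4$, and let
\[
M:[1,\infty]\times(0,\infty)\to\{2,3,\dots\}\cup\{\infty\}
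\]
be any function such that $M(1,\cdot)$ and $M(\infty,\cdot)$ are nonincreasing. Then there is a class $\Hc$ on $\R^n$, of infinite VC dimension, such that for all $p\in[1,\infty]$, $\gamma>0$ and $\eps\le1/8$,
\[
\frac{M(p,\gamma)}{32\,\eps}\ \le\ m_\eps(\Hc,B_{p,\gamma})\ \le\ \frac{C\,M(p,\gamma)}{\eps}.
\]
\end{theorem}

There are two new difficulties. First, the instance built for one ball must be uniformly easy for every other ball, however similar. In Section~\ref{sec:exact} we achieve this by shrinking the lenses to points. Second, uncountably many instances cannot occupy disjoint cells, so an example need not tell the learner which instance it came from. In Section~\ref{sec:learner} we show that each example either identifies its instance exactly or is fitted by a member of a fixed VC class.

\subsection{One Grid for All Other Balls}\label{sec:exact}

Write $z=(z',z'',z''')\in\R^2\times\R^2\times\R^{n-4}$. For each $N\ge2$, fix a set of $2^{N-1}$ \emph{positive slopes} $\alpha\in(0,\frac12)$ and a set of $2^{N-1}$ \emph{negative slopes} $\beta\in(\frac12,1)$. The names refer to the signs of the balls that the slopes index. For $1<p<\infty$ and $\gamma>0$, put $r=2^{-1/p}\gamma$ and $u_p(t)=(1,t)/\norm{(1,t)}_p$, and define
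\[
P_\alpha=(2r\,u_p(\alpha),0,0)+B_{p,\gamma},\qquad
Q_\beta=(0,2r\,u_p(\beta),0)+B_{p,\gamma}.
\]
The following lemma is proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:exact}
These balls have the following properties.
\begin{enumerate}
\item[(a)] Every $z\in P_\alpha$ satisfies $\norm{z'}_p\ge\norm{z''}_p$, and equality forces $z'=r\,u_p(\alpha)$ and $z'''=0$. Every $z\in Q_\beta$ satisfies $\norm{z'}_p\le\norm{z''}_p$, and equality forces $z''=r\,u_p(\beta)$ and $z'''=0$.
\item[(b)] The lens $P_\alpha\cap Q_\beta$ is the single point $w=(r\,u_p(\alpha),r\,u_p(\beta),0)$. It satisfies $\norm{w'}_s>\norm{w''}_s$ for all $s\in(p,\infty)$.
\item[(c)] The balls form an $(N,6)$-grid for $(B_{q,\rho},B_{p,\gamma})$, for every $q\in[1,\infty]$ and $\rho>0$ with $(q,\rho)\ne(p,\gamma)$.
\end{enumerate}
\end{lemma}

\subsection{Learning All the Instances at Once}\label{sec:learner}

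\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Divide the exponents into three \emph{types}: $p=1$, $p=\infty$, and $1<p<\infty$. For each type and each pair of integers $N\ge2$ and $R\ge1$, reserve a \emph{site} consisting of $N$ translates of $[-R,R]^n$. These countably many cells can be chosen pairwise disjoint.

For every $(p,\gamma)$ and every integer $N$ with $2\le N\le M(p,\gamma)$, we add hypotheses at the site with the type of $p$, size $N$, and $R=\lceil3\gamma\rceil$.
\begin{itemize}
\item If $1<p<\infty$, add the class of Lemma~\ref{lem:grid} with $d=1$, built from the balls of Lemma~\ref{lem:exact}. The construction of this class does not depend on $K$.
\item If $p\in\{1,\infty\}$, let $v_1=(1,0,\dots,0)$ and $v_\infty=(1,\dots,1)$. For each $y\in\{\pm1\}^N$, add the hypothesis that displays $y_i\gamma v_p+B_{p,\gamma}$ with sign $y_i$ in cell $i$, for every $i$.
\end{itemize}
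All these balls lie within their cells. Finally, add every function that differs from the background at finitely many points. These functions make the VC dimension infinite, and they fit no example at any positive radius.

For $1<p<\infty$, the lower bound follows from Lemma~\ref{lem:grid}(a). For $p\in\{1,\infty\}$, it follows from Lemma~\ref{lem:flip} by flipping one sign at a time, since both possible balls in a cell contain its center.

For the upper bound, fix $K=B_{q,\rho}$ with $M(q,\rho)<\infty$, and fix a distribution that is realizable against $K$. Its target hypothesis has some unknown parameters $(p,\gamma)$. By \eqref{eq:display}, one example reveals the site, and hence $N$ and the type of $p$. We show that $O(m)$ further examples give expected risk $O(M(q,\rho)/m)$. There are three cases, and the learner knows which one applies.

\paragraph{Case 1: $N\le M(q,\rho)$.}
All examples in one cell have the same label. Give each observed cell that label throughout. If the cells have probabilities $\mu_i$, the expected risk is at most $\sum_i\mu_i(1-\mu_i)^m\le N/(m+1)$.

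\paragraph{Case 2: $N>M(q,\rho)$ and $p\in\{1,\infty\}$.}
Here $q\ne p$. Otherwise \eqref{eq:display} would force $\rho\le\gamma$, and monotonicity would give $M(q,\rho)\ge M(p,\gamma)\ge N$.

The function $\langle v_p,z\rangle$ is positive on the positive ball and negative on the negative ball, except at $z=0$. Its sign therefore fits every example with $0\notin x+K$. We check that this covers all positive examples, and the negative case is symmetric.

If $p=\infty$, then $x+K$ lies in the nonnegative orthant. Every coordinate of $x$ is then at least $\rho$, so $\norm x_q>\rho$ because $q<\infty$. If $p=1$, then $x+K$ lies in both halfspaces $z_1\pm z_2\ge0$. This gives $x_1\pm x_2\ge2^{1-1/q}\rho$, so $x_1>\rho$ because $q>1$. In both cases $0\notin x+K$, and the risk is zero.

\paragraph{Case 3: $N>M(q,\rho)$ and $1<p<\infty$.}
Since $M(p,\gamma)\ge N$, we have $(q,\rho)\ne(p,\gamma)$. If $(p,\gamma)$ were known, Lemmas~\ref{lem:grid}(b) and~\ref{lem:exact}(c) would give expected risk at most $6/(m+1)$.

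Call an example \emph{revealing} if its label is negative and $x+K$ contains a lens of the target's grid. A sample that contains a revealing example determines $(p,\gamma)$, as follows. By Lemma~\ref{lem:exact}(a) and~(b), $p$ is the largest $s\in(1,\infty)$ such that $\norm{z'}_s\le\norm{z''}_s$ throughout the perturbation sets of all negative examples in the sample. Some point $z$ of these sets attains equality at $s=p$, and every such point gives $\gamma=2^{1/p}\norm{z''}_p$.

To handle the other examples, define $g_s$ for $s\in(1,\infty)$ by setting, in each cell of the site,
\[
g_s(z)=\operatorname{sign}\big(|z_1|^s+|z_2|^s-|z_3|^s-|z_4|^s\big).
\]
When the expression is zero, let $g_s(z)=+1$ if $z'$ is a positive multiple of $(1,\alpha)$ for one of the positive slopes $\alpha$, and let $g_s(z)=-1$ otherwise. Outside the site, let $g_s=+1$. By Lemma~\ref{lem:exact}(a), $g_p$ equals $+1$ on every positive ball of the target's grid. It equals $-1$ on every negative ball, except at the lenses. Thus $g_p$ fits every example that is not revealing.

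The class $\mathcal G=\{g_s:1<s<\infty\}$ has VC dimension at most $4$. Indeed, for fixed $z$, the expression above is a sum of at most four exponentials in $s$. It either vanishes identically or has at most three zeros. So $\mathcal G$ has at most $6k+1$ labelings on any $k$ points, and $6\cdot5+1<2^5$.

Take three independent samples $S_1,S_2,S_3$, each of size $m$. Let $f_0$ be the result of applying Fact~\ref{fact:vc} to $\mathcal G$ and $S_1$. Compute a guess for $(p,\gamma)$ from $S_1$ by the rule above, and let $f_1$ be the result of applying Lemma~\ref{lem:grid}(b) to $S_2$ with the guessed grid. If either procedure is undefined on its input, let it return a constant predictor.

Let $\mu$ be the probability of a revealing example. If $S_1$ contains one, the guess is correct, and $f_1$ has conditional expected risk at most $6/(m+1)$. With the remaining probability $(1-\mu)^m$, the sample $S_1$ is i.i.d.\ from the distribution conditioned on not being revealing, which $g_p$ realizes. In that event, $f_0$ has conditional expected risk at most $\mu+4C_0/(m+1)$. Hence
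\[
\mathbb E\min_{j\in\{0,1\}}\Risk_K(f_j;\D)\le\frac{6+4C_0}{m+1}+\mu(1-\mu)^m\le\frac{7+4C_0}{m+1}.
\]

Return whichever of $f_0,f_1$ has the smaller empirical robust risk on $S_3$. Let their true risks be $a\le b$. If $b>4a$, Chernoff bounds at the threshold $b/2$ show that the worse predictor is returned with probability at most $2e^{-bm/12}$. In all cases, the expected risk of the output given $f_0$ and $f_1$ is at most $4a+2be^{-bm/12}\le4a+9/m$. The overall expected risk is $O(1/m)$, with a universal constant.
\end{proof}

\section{For $\ell_1$ and $\ell_\infty$, Learnability Passes to Larger Radii}\label{sec:poly}

Theorem~\ref{thm:profile} places a condition on $M$ when $p\in\{1,\infty\}$. We now show that some condition is necessary.

\begin{theorem}\label{thm:upper}
For every class $\Hc$ on $\R^n$, every $p\in\{1,\infty\}$ and all $0<\rho<\gamma$,
\[
m_{6\eps}(\Hc,B_{p,\gamma})\le\lceil4n\log_2\Lambda_p\rceil\; m_\eps(\Hc,B_{p,\rho}),
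\]
where $\Lambda_\infty=\lceil\gamma/\rho\rceil$ and $\Lambda_1=2\lceil n(\gamma/\rho-1)\rceil+1$.
\end{theorem}

For $\ell_\infty$ and $\gamma\le2\rho$, the factor is $4n$. This is optimal up to a constant, no matter how close the radii are.

\begin{theorem}\label{thm:cube}
For all $n\ge2$, $d\ge1$ and $0<\rho<\gamma$, there is a finite class $\Hc$ on $\R^n$ such that, for all $\eps\le1/8$,
\[
m_\eps(\Hc,B_{\infty,\rho})\le\frac d\eps
\qquad\text{and}\qquad
m_\eps(\Hc,B_{\infty,\gamma})\ge\frac{dn}{64\,\eps}.
\]
\end{theorem}

The upper bound holds because, for these two norms, a ball is a \emph{finite} union of smaller balls. We combine this with the method of \citet{FMS15}, which keeps separate multiplicative weights on the perturbations of each example. The logarithmic dependence on the number of pieces parallels the bound of \citet{MHS19} for finite perturbation sets.

\begin{lemma}\label{lem:cover}
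If $L=\bigcup_{j=1}^k(t_j+K)$ with $k\ge2$, then $m_{6\eps}(\Hc,L)\le\lceil4\log_2k\rceil\,m_\eps(\Hc,K)$.
\end{lemma}

\begin{proof}
Let $\D$ be realizable against $L$, and let $T=\lceil4\log_2k\rceil$. We train $f_1,\dots,f_T$ in turn. For an example $(x,y)$, let $E_j$ count the predictors trained so far that fail to fit $(x+t_j,y)$ against $K$.

In each round, draw $m_\eps(\Hc,K)$ fresh examples. Replace each $(x,y)$ independently by $(x+t_j,y)$, choosing $j$ with probability proportional to $2^{E_j}$. Given the previous rounds, this is an i.i.d.\ sample from a distribution that is realizable against $K$. Run the learner for $K$ on it. Let $\ell_i(x,y)$ be the probability, under the weights of round $i$, that $f_i$ fails to fit the chosen piece. Then $\mathbb E\,\ell_i(x,y)\le\eps$ for an independent test example.

For that test example, $\sum_j2^{E_j}$ starts at $k$ and is multiplied by $1+\ell_i(x,y)$ in round $i$. After the last round,
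\[
\max_jE_j\le\log_2k+\frac1{\ln2}\sum_{i=1}^T\ell_i(x,y).
\]
If the majority vote of $f_1,\dots,f_T$ errs somewhere on $x+L$, then some $E_j$ is at least $T/2$. This forces $\sum_i\ell_i(x,y)\ge T\ln2/4$. By Markov's inequality, that has probability at most $4\eps/\ln2<6\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:cover}, it suffices to write $B_{p,\gamma}$ as a union of at most $\Lambda_p^n$ translates of $B_{p,\rho}$. For $p=\infty$, this is done one coordinate at a time.

For $p=1$, put $J=\lceil n(\gamma/\rho-1)\rceil$ and $\eta=(\gamma-\rho)/J\le\rho/n$. Use all centers $t\in\eta\mathbb Z^n$ with $\norm t_1\le J\eta$. There are at most $(2J+1)^n$ of them, and each $t+B_{1,\rho}$ lies in $B_{1,\gamma}$. Given $z\in B_{1,\gamma}$, round its coordinates toward zero to get $t\in\eta\mathbb Z^n$ with $\norm{z-t}_1\le\rho$. If $\norm t_1\le J\eta$, we are done. Otherwise, move coordinates of $t$ toward zero in steps of $\eta$ until $\norm t_1=J\eta$. Then $\norm{z-t}_1=\norm z_1-J\eta\le\rho$.
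\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $k=\lfloor n/2\rfloor$, and choose $s$ with $\rho+\gamma<s<2\gamma$. For $\sigma\in\{\pm1\}^k$, take a positive cube of radius $\gamma$ centered at $(s\sigma,0)\in\R^k\times\R^k$, and a negative one centered at $(0,s\sigma)$. Append a zero coordinate if $n$ is odd.

Centers of opposite signs are at distance $s<2\gamma$, so their cubes overlap. Distinct cubes of the same sign are separated by $2s-2\gamma>2\rho$. Hence the lenses are disjoint, and a cube of radius $\rho$ meets at most one of them. This is a $(k+1,1)$-grid. Apply Lemma~\ref{lem:grid}, noting that $k+1\ge n/2$.
\end{proof}

\section{Necessary and Sufficient Conditions on the Set of Learnable Adversaries}

We can now describe every possible pattern of learnability. Let $\mathcal B$ be the set of all balls $B_{p,\gamma}$ in $\R^n$, including the trivial ball $\{0\}$.

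\begin{corollary}\label{cor:all}
Let $n\ge4$ and $\A\subseteq\mathcal B$. There is a class on $\R^n$ that is learnable against the members of $\A$, and against no other member of $\mathcal B$, if and only if both of the following hold:
\begin{enumerate}
\item if $\{0\}\in\A$, then $\A=\mathcal B$;
\item if $p\in\{1,\infty\}$ and $B_{p,\rho}\in\A$, then $B_{p,\gamma}\in\A$ for all $\gamma>\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Learnability against $\{0\}$ is equivalent to finite VC dimension, so the first condition is necessary by \citet[Theorem~4]{MHS19}. The second is then necessary by Theorem~\ref{thm:upper}. Conversely, if $\A=\mathcal B$, any class of finite VC dimension will do. Otherwise $\{0\}\notin\A$. Apply Theorem~\ref{thm:profile} with $M(p,\gamma)=2$ when $B_{p,\gamma}\in\A$, and $M(p,\gamma)=\infty$ otherwise.
\end{proof}

Another common way to strengthen an adversary is to let it choose between two norms \citep{TB19}. Here even $\ell_1$ and $\ell_\infty$ fail to preserve learnability. The proof is in Appendix~\ref{app:union}.

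\begin{proposition}\label{prop:union}
Let $n\ge2$, and let $K,L\in\mathcal B$ be such that neither contains the other. There is a class with $m_\eps(\Hc,K)=m_\eps(\Hc,L)=0$ for all $\eps>0$, and $m_{1/8}(\Hc,K\cup L)=\infty$.
\end{proposition}

\section{Discussion and Future Directions}

The constructions show why radius zero is special. At radius zero, every hypothesis commits to a label at every point. At a positive radius, a hypothesis can fail to be robust for either label, so learning at that radius controls only a family of partial concepts. A larger ball can demand many labels from that family at once. Fact~\ref{fact:vc} says that this costs only a constant factor for total concepts. Lemma~\ref{lem:grid} shows that the cost for partial concepts is unbounded.

Some questions remain. Theorem~\ref{thm:three} needs three dimensions, and we do not know whether Euclidean robust learnability is monotone in the radius in the plane. Theorem~\ref{thm:profile} needs four dimensions and uses exact tangency of closed balls. Theorems~\ref{thm:three} and~\ref{thm:cube} use overlaps of positive volume, but we have not determined all possible sets of radii for open balls, or in $\R^3$. We also have no lower bound matching Theorem~\ref{thm:upper} for $\ell_1$.

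Finally, our classes are built for the purpose, and the unlearnable ones necessarily have infinite VC dimension. It would be useful to find conditions on natural nonparametric classes, such as kernel classes or networks of unbounded width, under which a guarantee at one radius does extend to larger ones.

\appendix

\section{Auxiliary Proofs for the Grid of Touching Balls}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
(a) Let $z\in P_\alpha$, and put $A=\norm{z'-2r\,u_p(\alpha)}_p$ and $B=\norm{z''}_p$. Then $A^p+B^p+\norm{z'''}_p^p\le2r^p$. By strict convexity of $t\mapsto t^p$, we get $A+B\le2r$, with equality only if $A=B=r$ and $z'''=0$. Hence
\[
\norm{z'}_p\ge2r-A\ge B.
\]
If equality holds throughout, then $z'$ is at distance $r$ from both $0$ and $2r\,u_p(\alpha)$. Strict convexity of the norm gives $z'=r\,u_p(\alpha)$. The argument for $Q_\beta$ is symmetric.

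(b) The point $w$ is at distance $2^{1/p}r=\gamma$ from both centers, and by (a) there is no other common point. Put
\[
\Delta(s)=\ln\norm{(1,\beta)}_s-\ln\norm{(1,\alpha)}_s=\int_\alpha^\beta\frac{t^s}{1+t^s}\,\frac{dt}{t}.
\]
Since $0<\alpha<\beta<1$, this is strictly decreasing in $s$. So for $s>p$,
\[
\norm{w'}_s/\norm{w''}_s=e^{\Delta(p)-\Delta(s)}>1.
\]

(c) By (b), the lenses are distinct points. Let $E=x+B_{q,\rho}$ be contained in $P_\alpha$; the case of $Q_\beta$ is symmetric. The lenses that $E$ can meet lie on the boundary of $P_\alpha$.

Suppose first that $q=p$. Then $\rho<\gamma$, and $x$ is within $\gamma-\rho$ of the center $o$ of $P_\alpha$. Any $z\in E$ on the boundary of $P_\alpha$ gives equality in the triangle inequality through $x$. By strict convexity, $z=o+\gamma(x-o)/(\gamma-\rho)$. There is thus at most one such point.

Now suppose that $q\ne p$. The lenses of $P_\alpha$ lie in the plane $\{z'=r\,u_p(\alpha),\ z'''=0\}$, in which we use the coordinates $z''$. The section of $P_\alpha$ is the $\ell_p$ disc of radius $r$ centered at the origin. The lenses are boundary points of this disc in the open positive quadrant. The section of $E$ lies in this disc, and it is empty, a point, or an $\ell_q$ disc with some center $(c_1,c_2)$ and radius $r_0>0$. Only the last case needs an argument.

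If $q\in\{1,\infty\}$, the inner disc is a square. Every boundary point of the outer disc is extreme, so only the four vertices of the square can be lenses.

If $1<q<\infty$, let $a\ne b$ be the exponents conjugate to $p$ and $q$. At each lens, the outer disc has an outward normal $(1,t)$ with $t>0$, and distinct lenses have distinct values of $t$. If the lens lies in $E$, the support functions of the two discs agree in that direction. Hence $t$ is a zero of
\[
\varphi(t)=r(1+t^a)^{1/a}-r_0(1+t^b)^{1/b}-c_1-c_2t .
\]
We have
\[
\varphi''(t)=r(a-1)t^{a-2}(1+t^a)^{1/a-2}-r_0(b-1)t^{b-2}(1+t^b)^{1/b-2}.
\]
Let $\psi$ be the logarithm of the ratio of the two positive terms in this difference, so that $\psi$ and $\varphi''$ have the same zeros. Then
\[
t\psi'(t)=(a-b)+(1-2a)\frac{t^a}{1+t^a}-(1-2b)\frac{t^b}{1+t^b}.
\]
Multiplying by $(1+t^a)(1+t^b)$ gives a linear combination of $1,t^a,t^b,t^{a+b}$ with constant term $a-b\ne0$. By Descartes' rule of signs for real exponents, it has at most three positive zeros. By Rolle's theorem, $\psi$ and $\varphi''$ have at most four, and so $\varphi$ has at most six.
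\end{proof}

\section{Auxiliary Proofs for Unions of Adversaries}\label{app:union}

\begin{proof}[Proof of Proposition~\ref{prop:union}]
We may write $K=B_{q,\rho}$ and $L=B_{p,\gamma}$ with $p<q$. Since neither contains the other, $\rho<\gamma<\rho\,n^{1/p-1/q}$. Put $V=K\cup L$.

First, the only translates of $K$ and $L$ inside $V$ are $K$ and $L$ themselves. Let $x\ne0$. Moving $x$ outward by $\gamma$ along one of its nonzero coordinates gives a point of $x+L$ with a coordinate larger than $\gamma$ in absolute value. This point is outside $V$. Next, choose $\sigma\in\{\pm1\}^n$ with $\sigma_ix_i\ge0$ for all $i$. The point $x+\rho\,n^{-1/q}\sigma$ lies in $x+K$. Its $\ell_q$ norm exceeds $\rho$ and its $\ell_p$ norm exceeds $\gamma$, so it too is outside $V$.

Second, $V$ is not convex. By the intermediate value theorem, for some $t\in(0,1)$ a positive multiple $z$ of $(1,t,\dots,t)$ lies on the boundaries of both balls. It is also a boundary point of $V$. Each ball has a unique supporting hyperplane at $z$. Their normals are $(1,t^{q-1},\dots,t^{q-1})$ and $(1,t^{p-1},\dots,t^{p-1})$, where $t^\infty=0$. These are not parallel, so $V$ has no supporting hyperplane at $z$.

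Since $V$ is closed and not convex, the midpoint of some two of its points lies outside it. One of these points is in $K$ and the other is in $L$. Their sum $w$ satisfies $w\in K+L$ and $w\notin2K\cup2L$. As both balls are symmetric,
\[
V\cap(w+V)\ne\emptyset,\qquad K\cap(w+K)=\emptyset,\qquad L\cap(w+L)=\emptyset .
\]

Take an infinite sequence of sufficiently large cells. For every $N$, let $\Hc$ contain all hypotheses that display, in each of the first $N$ cells, either $V$ with sign $+1$ or $w+V$ with sign $-1$. By \eqref{eq:display} and the first observation, the only examples in a cell that these hypotheses fit against $K$ are $(0,+1)$ and $(w,-1)$. Their perturbation sets are disjoint, so one fixed predictor fits all of them. The same holds against $L$. Against $V$, no predictor fits both examples of a cell, so Lemma~\ref{lem:flip} applies for every $N$.
\end{proof}

\end{document}
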